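\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\title{Mechanisms versus Posted Prices under Limited Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller of a durable good faces a buyer with finitely many possible positive values. The horizon is finite, and the seller can commit only to the current period's terms. We compare his best equilibrium revenue when he can use the mechanisms of Doval and Skreta (2022), which may hide the buyer's report from him, with his revenue when he can only post prices. With two values the revenues coincide. With three values their ratio is unbounded. Over all priors and horizons, the largest ratio is of exact order $(1-\delta)^{-1/2}$, where $\delta$ is the discount factor. Access to mechanisms can also hurt: in an example with three values and three periods, every equilibrium gives the seller strictly less than he would earn if he could only post prices.
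\end{abstract}

{\small\textsc{Keywords:} \emph{limited commitment, short-term mechanisms, durable goods, posted prices, deadlines}\\
\textsc{JEL classification:} C78, D42, D82, D86}

\section{Introduction}

A seller who cannot commit to his future behavior is usually modeled as a seller who posts prices. Two results support this practice. Skreta (2006) shows that, over a finite horizon, posted prices are optimal among mechanisms in which the seller observes the buyer's message. Doval and Skreta (2024) allow the mechanism to hide the message, and show that with two values and an infinite horizon the seller does exactly as well as with posted prices.

However, posted prices are not always optimal once messages can be hidden. Doval and Skreta (2022, Proposition 2) show that in a two-period model a patient seller gains by adding a small amount of rationing to the optimal prices. Their argument is a perturbation, so it does not say how large the gain can be. For longer horizons they leave open even its sign (their Remark 2), because every new instrument is also available to the seller's future self.

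This paper addresses both questions for finite horizons and finitely many positive values, using the recursive equilibrium notion of Doval and Skreta (2022, Section 4.2). We call the ratio of the seller's \emph{best} equilibrium revenue with mechanisms to his revenue with posted prices the \emph{gain}.

Theorem \ref{thm:three} shows that the gain is one with two values and unbounded with three. There are three-point priors for which, with a suitable deadline and frequent offers, mechanisms earn at least half of the commitment revenue and posted prices earn an arbitrarily small fraction of it.

Theorem \ref{thm:sharp} determines how large the gain can be when the prior may depend on the horizon $T$ and the discount factor $\delta$. For given $\delta$, the largest gain lies between $\frac1{60}(1-\delta)^{-1/2}$ and $6(1-\delta)^{-1/2}$. For given $T$, it is $T^{1/2+o(1)}$. For a fixed deadline and frequent offers, it converges to the reciprocal of the discount factor between the first period and the deadline. In this last case the comparison is as extreme as it can be: mechanisms earn almost the commitment revenue, while posted prices earn barely more than the seller gets by staying idle until the last period.

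Theorem \ref{thm:loss} shows that the gain can also be less than one. In an example with three values and three periods, the seller is worse off in \emph{every} equilibrium than he would be with posted prices alone. Neither number can be lowered to two.

The gains come from one idea. With two values and a deadline, there is a belief at which the seller keeps the price high until the end. To stay at such beliefs he needs a stock of high-value buyers, to whom he sells slowly. A mechanism that hides the report can create several of these beliefs side by side, drawing each stock from a different high type, and can divide the low type among them. The seller then sells to the remaining high-value buyers at once. Posted prices cannot do this, because they remove types strictly from the top down.

\textbf{Related Literature:} The closest papers are the three cited above. Mechanisms that garble reports were brought to limited commitment by Bester and Strausz (2007), and the use of rationing to sustain future prices goes back to Denicol\`o and Garella (1999). Brzustowski, Georgiadis-Harris, and Szentes (2023) and Lomys and Yamashita (2022) obtain non-Coasian outcomes with a contract or a mediator that retains hidden information across periods. Our mechanisms retain nothing.

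The posted-price recursion is standard (Sobel and Takahashi, 1983; Fudenberg, Levine, and Tirole, 1985), and the order $\sqrt{1-\delta}$ is familiar from the uniform example in that literature. We need a bound that holds uniformly over priors and horizons. Dilm\'e (2024) solves the two-value posted-price game with a deadline and finds the high-price phase that we use as a building block. We rederive it with explicit bounds and show that it survives deviations to arbitrary mechanisms. Fuchs and Skrzypacz (2013) show that, for power distributions and frequent offers, a price-posting seller earns only the value of waiting for the deadline. We use a quantitative form of their result. Our existence argument is in the spirit of Simon and Zame (1990).

\textbf{Organization:} Section \ref{sec:model} sets up the two games. Section \ref{sec:gain} contains the results on gains and Section \ref{sec:loss} the example of a loss. Section \ref{sec:end} lists open questions. All proofs are in Appendices \ref{app:pre}--\ref{app:loss}.

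\section{Model}\label{sec:model}

\textbf{Primitives:} A seller (he) owns one unit of a good that is worth nothing to him. A buyer (she) privately knows her value $\theta$, which lies in a finite set $\Theta\subset(0,\infty)$. They meet for $T<\infty$ periods, or until the good is sold. Payoffs are quasilinear, with a common discount factor $\delta\in(0,1)$. Throughout,
\[
h=1-\delta,\qquad \tau=1+h(T-1).
\]
We do not normalize beliefs. A belief is a nonzero measure $\mu$ on $\Theta$, and revenue is total payment under that measure. Rescaling $\mu$ changes neither behavior nor ratios of revenues. The commitment revenue is $\Pi(\mu)=\max_p p\,\mu([p,\infty))$.

\textbf{Mechanisms:} A mechanism maps each report in $\Theta$ to a Borel distribution over an output in $[0,1]$, a sale decision, and a transfer. Transfers lie in a fixed compact interval containing $[-\max\Theta,\max\Theta]$. The buyer either sends a report or rejects the mechanism, in which case there is no sale and no transfer in that period. The seller observes the \emph{result} $z$: whether she participated, the output, the sale decision, and the transfer. He does not observe the report.

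In the \emph{mechanism game} the seller may offer any mechanism in each period. In the \emph{posted-price game} he may offer only mechanisms that sell for sure at a single price.

\textbf{Equilibrium:} An \emph{outcome} $(Q,X)$ lists each type's discounted probability of trade $Q_\theta$ and discounted expected payment $X_\theta$. Type $\theta$ obtains $U_\theta=\theta Q_\theta-X_\theta$, and revenue is $\mu\cdot X$. We define the set $E_t(\mu)$ of equilibrium outcomes with $t$ periods left recursively, starting from $E_0(\mu)=\{(0,0)\}$.

A \emph{play} of a mechanism at $(\mu,t)$ consists of a mixed action for each type and a Borel map that assigns to each no-sale result $z$ a belief $\nu(z)$ and an outcome $(Q(z),X(z))\in E_{t-1}(\nu(z))$. Beliefs must satisfy Bayes' rule almost surely on path. Every type, including types of mass zero, must act optimally given the continuation payoffs $U_\theta(z)$. A play is \emph{sequentially rational} if every mechanism available to the seller has a play with weakly lower revenue. The set $E_t(\mu)$ is the convex hull of the outcomes of sequentially rational plays, which allows for public randomization.

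This follows the definition of PBE-feasible outcomes in Doval and Skreta (2022, Section 4.2). As there, no measurability is required across the seller's deviations.

\begin{lemma}\label{lem:exist}
Both games have equilibria. In the mechanism game, the highest revenue among all plays at $(\mu,T)$ is attained and is an equilibrium revenue, denoted $B_T(\mu)$. In the posted-price game, all equilibria have the same revenue, denoted $P_T(\mu)$. Both are at most $\Pi(\mu)$.
\end{lemma}

\section{The gain from mechanisms}\label{sec:gain}

Our first result shows that the optimality of posted prices for two values has no approximate analogue for three.

\begin{theorem}[Two values and three]\label{thm:three}
\begin{enumerate}
\item[(a)] If $|\Theta|=2$, then $B_T(\mu)=P_T(\mu)$ for all $\mu$, $T$ and $\delta$.
\item[(b)] Fix $n\ge10$. Let $\mu$ put masses $1$, $(n+3)/n^2$ and $(n+3)/n^3$ on the values $1$, $n^2$ and $n^3$, and let $\delta=1-(n-1)/(T-1)$. For all sufficiently large $T$,
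\[
B_T(\mu)\ge\tfrac12\,\Pi(\mu)\qquad\text{and}\qquad P_T(\mu)\le\tfrac6n\,\Pi(\mu).
\]
\end{enumerate}
\end{theorem}

In part (b) the prior and the real-time deadline are fixed, and only the frequency of offers grows. To describe the largest possible gain, let
\[
G(T,\delta)=\sup_\mu B_T(\mu)/P_T(\mu),
\]
where the supremum is over all finitely supported priors on $(0,\infty)$.

\begin{theorem}[The largest gain]\label{thm:sharp}
\begin{enumerate}
\item[(a)] For all $\mu$, $T$ and $\delta$, $P_T(\mu)\ge\max\{\delta^{T-1},\sqrt h/6\}\,\Pi(\mu)$.
\item[(b)] For all $\delta,\eps\in(0,1)$ there are $T$ and $\mu$ with $B_T(\mu)\ge(1-\eps)\Pi(\mu)$ and $P_T(\mu)\le(15\sqrt h/\eps)\,\Pi(\mu)$. Consequently,
\[
\frac1{60\sqrt{1-\delta}}\le\sup_T G(T,\delta)\le\frac6{\sqrt{1-\delta}}.
\]
\item[(c)] If $\delta\to1$ and $\delta^T\to\beta\in(0,1)$, then $G(T,\delta)\to1/\beta$. Moreover, $\sup_\delta G(T,\delta)=T^{1/2+o(1)}$ as $T\to\infty$.
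\end{enumerate}
\end{theorem}

We now describe the main steps. By Lemma \ref{lem:exist}, a lower bound on $B_T$ requires only an incentive compatible first-period mechanism followed by equilibria. The difficulty is to find posteriors at which we can prove that the seller keeps the price high, whatever mechanisms he has.

\textbf{Deadlock:} Two-point posteriors serve this purpose.

\begin{prop}\label{prop:deadlock}
Fix $a<b$ in $\Theta$ and $t\ge1$. There are numbers $m_t(a,b)>0$ and $\kappa_t(a,b)\in(0,1]$, defined in \eqref{eq:threshold}, with the following property. At the belief with mass $1$ on $a$ and mass $m_t$ on $b$, the mechanism game with $t$ periods left has an equilibrium in which every type $\theta\in\Theta$ has
\[
Q_\theta=\kappa_t\mathbf 1[\theta\ge b]\qquad\text{and}\qquad X_\theta=bQ_\theta .
\]
If $t\le T$, $\tau\le1/(2\sqrt h)$ and $b\ge4\tau a$, then $bm_t\le2\tau a$ and $a\le\kappa_tbm_t\le2a$.
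\end{prop}

We call this equilibrium a \emph{deadlock}. The seller rations type $b$ at price $b$, at a rate that keeps him indifferent between continuing and starting to cut the price. When $\tau$ is large, $\kappa_t$ is small for $t$ close to $T$. A type above $b$ then gains little by entering the deadlock.

\textbf{Parallel deadlocks:} This last property lets the seller run many deadlocks at once.

\begin{prop}\label{prop:ladder}
Let $T\ge2$. Let $\mu$ put mass $1$ on the value $1$ and masses $\mu_j>0$ on values $b_j$, where $1<b_0<\dots<b_k$. Write $m^j=m_{T-1}(1,b_j)$ and $\kappa^j=\kappa_{T-1}(1,b_j)$. If
\[
S=\sum_{j=0}^k\frac{\mu_j}{m^j}\prod_{i<j}(1-\delta\kappa^i)>1,
\]
then $B_T(\mu)\ge(1-1/S)\,b_0\sum_j\mu_j$.
\end{prop}

The mechanism either serves type $b_j$ immediately or sends her to deadlock $j$. It spreads the low type over all the deadlocks. Type $b_j$ could keep a mass $\mu_j/m^j$ of the low type from trading, and the product in $S$ is the discount needed to stop her from imitating lower types. Hiding the report matters here. A type above $b_0$ strictly prefers immediate service to her own deadlock, so she would never randomize between the two herself.

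\textbf{Posted prices:} A price-posting seller can use different high types only one after another, and only the last of these phases ends at the deadline. Earlier phases are subject to Coasian competition. In Theorem \ref{thm:three}(b), the number of periods in which he sells only to the top type stays bounded as offers become frequent. That type therefore adds almost nothing to his revenue, although it doubles $S$.

Theorem \ref{thm:sharp}(a) limits how badly posted prices can do. Informally, inserting one more period in which a mass $d$ is served gains order $hd$ from finer screening. It costs order $d^2$ times the continuation revenue. Balancing these terms against the interest on that revenue gives the order $\sqrt h$.

\section{The loss from mechanisms}\label{sec:loss}

If $T\le2$, then $B_T\ge P_T$. Indeed, an optimal last-period price earns the commitment revenue and so remains optimal among all mechanisms. The posted-price equilibrium is then a play of the mechanism game. With two values, Theorem \ref{thm:three}(a) also rules out a loss. The following example is thus the smallest possible.

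\begin{theorem}[Mechanisms can hurt]\label{thm:loss}
Let $T=3$ and $\delta=1/2$. Let $\mu^K$ put masses $1/2$, $1/K$ and $4/K^2$ on the values $1$, $K$ and $K^2$. Then
\[
\limsup_{K\to\infty}B_3(\mu^K)\le\frac{23}8<3\le\liminf_{K\to\infty}P_3(\mu^K).
\]
\end{theorem}

With posted prices, the seller leaves just enough top types unserved that his second-period self sells only to them. With mechanisms, the second-period self has a better option at that belief. He offers the middle type a lottery and charges the top type a premium for sure delivery. The lottery gives the top type cheap access to the good, which lowers what she will pay in the first period. The proof shows that no first-period design of posteriors, and no choice of continuation equilibria, makes up for this.

\section{Conclusions and Further Directions}\label{sec:end}

Over finite horizons, the revenue of a price-posting seller is neither a lower bound on what he earns with general mechanisms nor within a constant factor of it. The largest gain has order $(1-\delta)^{-1/2}$.

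Three questions remain open. First, our gains concern the seller's best equilibrium, and we do not know whether they are large in his worst one. Second, our priors have atoms and widely spread values. We do not know how large the gain can be for a fixed atomless prior such as the uniform. Third, Theorem \ref{thm:loss} gives a loss of about four percent, and we do not know whether $P_T/B_T$ is bounded.

\section*{References}
{\small
Artstein, Z. (1979): ``A Note on Fatou's Lemma in Several Dimensions,'' \emph{Journal of Mathematical Economics}, 6, 277--282.

Bester, H. and R. Strausz (2007): ``Contracting with Imperfect Commitment and Noisy Communication,'' \emph{Journal of Economic Theory}, 136, 236--259.

Brzustowski, T., A. Georgiadis-Harris, and B. Szentes (2023): ``Smart Contracts and the Coase Conjecture,'' \emph{American Economic Review}, 113, 1334--1359.

Denicol\`o, V. and P. Garella (1999): ``Rationing in a Durable Goods Monopoly,'' \emph{RAND Journal of Economics}, 30, 44--55.

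Dilm\'e, F. (2024): ``Bargaining with Binary Private Information,'' ECONtribute Discussion Paper 284.

Doval, L. and V. Skreta (2022): ``Mechanism Design with Limited Commitment,'' \emph{Econometrica}, 90, 1463--1500. Numbering follows arXiv:1811.03579.

Doval, L. and V. Skreta (2024): ``Optimal Mechanism for the Sale of a Durable Good,'' \emph{Theoretical Economics}, 19, 865--915.

Fuchs, W. and A. Skrzypacz (2013): ``Bargaining with Deadlines and Private Information,'' \emph{American Economic Journal: Microeconomics}, 5(4), 219--243.

Fudenberg, D., D. Levine, and J. Tirole (1985): ``Infinite-Horizon Models of Bargaining with One-Sided Incomplete Information,'' in \emph{Game-Theoretic Models of Bargaining}, ed.\ by A. Roth, Cambridge University Press.

Lomys, N. and T. Yamashita (2022): ``A Mediator Approach to Mechanism Design with Limited Commitment,'' working paper.

Simon, L. and W. Zame (1990): ``Discontinuous Games and Endogenous Sharing Rules,'' \emph{Econometrica}, 58, 861--872.

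Skreta, V. (2006): ``Sequentially Optimal Mechanisms,'' \emph{Review of Economic Studies}, 73, 1085--1111.

Sobel, J. and I. Takahashi (1983): ``A Multistage Model of Bargaining,'' \emph{Review of Economic Studies}, 50, 411--426.
\par}

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}

\section{Preliminaries and existence}\label{app:pre}

\textbf{Incentive constraints:} By induction on $t$, the outcome of every play in either game satisfies $U_\theta\ge0$ and $U_\theta\ge\theta Q_{\theta'}-X_{\theta'}$. Hence, for $\theta'<\theta$,
\begin{equation}\label{eq:slope}
0\le Q_{\theta'}\le\frac{U_\theta-U_{\theta'}}{\theta-\theta'}\le Q_\theta\le1 .
\end{equation}
Let $\theta_1<\dots<\theta_N$ list any subset of $\Theta$ containing the support of $\mu$, and put $Q_{\theta_0}=0$. Summing the adjacent downward constraints gives
\begin{equation}\label{eq:myerson}
\mu\cdot X+\mu(\Theta)U_{\theta_1}\le\sum_i(Q_{\theta_i}-Q_{\theta_{i-1}})\,\theta_i\,\mu([\theta_i,\infty))\le\Pi(\mu).
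\end{equation}
In a play, let $q_\theta$ be the probability that type $\theta$ trades in the current period, and let $\lambda_\theta$ be her measure over no-sale results, of mass $1-q_\theta$. Since $\theta$ can copy the current action of $\theta'$,
\begin{equation}\label{eq:imitate}
U_\theta-U_{\theta'}\ge(\theta-\theta')q_{\theta'}+\delta\int\big(U_\theta(z)-U_{\theta'}(z)\big)\,d\lambda_{\theta'} .
\end{equation}

\textbf{Known values:} If the belief is concentrated on $\theta$ and $t\ge1$, every equilibrium has $Q_\theta=1$ and $X_\theta=\theta$. To see this, let the seller post a price just below $\theta$. If type $\theta$ rejected it with positive probability, the belief would not move and, by induction, she would get zero. So she accepts. In particular, at the belief concentrated on $\max\Theta$ all types get zero, by \eqref{eq:slope}. In the plays we construct for the mechanism game, off-path rejections lead to this belief.

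\begin{proof}[Proof of Lemma \ref{lem:exist}]
The bound by $\Pi$ is \eqref{eq:myerson}, and the posted-price game is treated in Lemma \ref{lem:posted}. For the mechanism game, we show by induction that $E_t$ has nonempty convex values and a compact graph over $\Delta(\Theta)$.

\emph{Step 1: a fixed mechanism.} Let $\lambda$ be the sum, over the buyer's finitely many actions $i$, of the measures over no-sale results, and let $f_i$ be their densities. For a belief $\mu$ and mixed actions $\sigma$, Bayes' rule says that, $\lambda$-almost everywhere,
\[
\nu_\theta(z)\sum_{\theta',i}\mu_{\theta'}\sigma_{\theta'}(i)f_i(z)=\sum_i\mu_\theta\sigma_\theta(i)f_i(z).
\]
Let $\Phi(\mu,\sigma)$ be the set of arrays $(\int f_iQ_\theta\,d\lambda,\int f_iX_\theta\,d\lambda)_{i,\theta}$ generated by Borel maps into the graph of $E_{t-1}$ that satisfy this condition. It is nonempty because $E_{t-1}$ has a Borel selection. It is convex when $\sigma$ is completely mixed, because $\nu$ is then determined almost everywhere.

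We use Fatou's lemma in several dimensions (Artstein, 1979): if $g_k$ are uniformly bounded measurable maps from a finite measure space to $\mathbb R^d$ and $\int g_k$ converges, then some measurable $g$ has $\int g=\lim\int g_k$, with $g(z)$ a limit point of $g_k(z)$ almost everywhere. Applied to the vectors $(\nu,Q,X,(f_iQ,f_iX)_i)$, it shows that $\Phi$ has a compact graph.

An array determines each type's payoff from each action. Require every action to have probability at least $\eps$, and apply Kakutani's theorem to the product of the best-reply correspondence and $\Phi(\mu,\cdot)$. Letting $\eps\to0$ gives a play. By compactness, the lowest revenue among plays of this mechanism is attained and is lower semicontinuous in $\mu$. Its supremum over mechanisms, $w_t(\mu)$, is then lower semicontinuous too. A play is sequentially rational exactly when its revenue is at least $w_t(\mu)$.

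\emph{Step 2: all mechanisms.} We reduce to finitely many outputs, as in Doval and Skreta (2022, Proposition 1). Given a play, let $f_\theta$ be the density of $\lambda_\theta$ with respect to $\sum_{\theta'}\lambda_{\theta'}$, and let $x(z)$ be the transfer. By Carath\'eodory's theorem, we can replace $\sum_{\theta'}\lambda_{\theta'}$ by a measure whose number of atoms is bounded in terms of $|\Theta|$, while preserving the integrals of all $f_\theta$, $f_\theta x$, $f_\theta Q_{\theta'}$ and $f_\theta X_{\theta'}$. The atoms can be chosen among the results where Bayes' rule holds. Replace each type's sales by a single sale at her conditional mean payment.

This gives a direct mechanism with a play in which all types participate and report truthfully, and the outcome is unchanged. Such plays are described by boundedly many parameters in compact sets, subject to closed conditions. Hence the set of pairs consisting of a belief and the outcome of a play at that belief is compact.

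\emph{Step 3.} The subset on which $\mu\cdot X\ge w_t(\mu)$ is compact. For each $\mu$ it contains the outcomes of the revenue-maximizing plays. Taking convex hulls for each $\mu$ preserves compactness of the graph.
\end{proof}

\section{Posted prices}\label{app:posted}

Let $\bar x=\mu(\Theta)$. Let $v$ be the right-continuous quantile function of $\mu$ on $[0,\bar x)$, extended to $[0,\infty)$ by its largest value. \emph{State} $x$ is the belief consisting of the lowest $x$ units of mass. A prime on a function denotes its right derivative. Put $R_0=0$ and
\begin{equation}\label{eq:rec}
R_t(x)=\max_{0\le y\le x}\{(x-y)p_t(y)+\delta R_{t-1}(y)\},
\end{equation}
where $p_1=v$ and $p_t=hv+\delta R'_{t-1}$ for $t\ge2$. We call $y$ the \emph{cutoff}.

By induction, $R_t$ is convex and piecewise linear with $v(0)\le R_t'\le v$, so that $p_t$ is a nondecreasing step function with $v(0)\le p_t\le v$. Indeed, $p_t>\delta R_{t-1}'$. Hence a cutoff $y>x$ would yield less than $\delta R_{t-1}(x)$, the value of $y=x$, and the constraint $y\le x$ can be dropped. Also, the maximand is strictly decreasing in $y$ on each interval where $v$ and $R'_{t-1}$ are constant. Thus $R_t$ is the maximum of finitely many lines with slopes $p_t(y)$, and $y=x$ is never optimal for $x>0$. Note also that $R_1(\bar x)=\Pi(\mu)$, $R_t\ge\delta R_{t-1}$ and $R_t\ge hR_1$.

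\begin{lemma}\label{lem:posted}
In the posted-price game at state $x>0$ with $t\ge1$ periods left, every equilibrium has revenue $R_t(x)$. It gives each type $\theta\ge v(x-)$ the payoff $\theta-p$, for some subgradient $p$ of $R_t$ at $x$. Every subgradient arises in some equilibrium.
\end{lemma}

\begin{proof}
We argue by induction. By \eqref{eq:slope}, the advantage of accepting a price is strictly increasing in $\theta$. So the buyers who reject form a state $y\le x$, and revenue at price $p$ is $(x-y)p+\delta R_{t-1}(y)$.

For $0<y<x$ and $t\ge2$, the buyer's optimality conditions are
\[
hv(y-)+\delta\tilde p\le p\le hv(y)+\delta\tilde p,
\]
where $\tilde p$ can be any subgradient of $R_{t-1}$ at $y$. Thus cutoff $y$ occurs in some play of $p$ if and only if $p_t(y-)\le p\le p_t(y)$. The same is clear for $t=1$. Likewise, $y=0$ occurs if and only if $p\le v(0)=p_t(0)$, and $y=x$ occurs if and only if $p\ge p_t(x-)$. Hence every price has a play, and no play earns more than $R_t(x)$.

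Let $y^*$ attain the maximum in \eqref{eq:rec}, and let $p=p_t(y^*)-\eps$. Every play of $p$ has cutoff $y\le y^*$. For small $\eps$ we have $p\ge\delta R'_{t-1}(y^*)$, so that
\begin{equation}\label{eq:guarantee}
(x-y)p+\delta R_{t-1}(y)\ge(x-y^*)p+\delta R_{t-1}(y^*)\ge R_t(x)-\eps x .
\end{equation}
The sequentially rational plays are therefore exactly those with an optimal cutoff $y^*<x$ and price $p_t(y^*)$. In them, accepting is optimal for all $\theta\ge v(x-)$. The convex hull of these prices is the subdifferential of $R_t$ at $x$.
\end{proof}

\begin{lemma}\label{lem:top}
If $\mu=\mu'+\mu''$ and the support of $\mu''$ lies above that of $\mu'$, then $P_T(\mu)\le P_T(\mu')+\Pi(\mu'')$.
\end{lemma}

\begin{proof}
Let $x_0$ be the mass of $\mu'$. We show that $R_t(\bar x)\le R_t(x_0)+\Pi(\mu'')$, which is clear for $t=1$. For $t\ge2$, a cutoff $y\le x_0$ yields at most $R_t(x_0)+(\bar x-x_0)v(x_0)\le R_t(x_0)+\Pi(\mu'')$. By convexity, a cutoff $y>x_0$ yields at most $h\Pi(\mu'')+\delta R_{t-1}(\bar x)$. By induction this is at most $\Pi(\mu'')+\delta R_{t-1}(x_0)\le\Pi(\mu'')+R_t(x_0)$.
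\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(a)]
Rescale values and masses so that a monopoly price is $1$ and sells to a unit mass. Translate $x$ so that these buyers occupy $[0,1]$. Then $\Pi=1$ and $v\ge1$ on $[0,1]$. Put $\rho=R_T(1)$. We know that $\rho\ge\delta^{T-1}$, $\rho\ge h$ and $\delta R_{t-1}(1)\le\delta^{t-T}\rho$.

For $t\ge2$, $x\in[\frac14,\frac12]$ and $0\le d\le\frac14$, the cutoff $x-d$ gives
\[
R_t(x)\ge hd+\delta R_{t-1}(x)-\delta\int_0^d\big[R'_{t-1}(x-d+s)-R'_{t-1}(x-d)\big]ds .
\]
The integral of the bracket over $x\in[\frac14,\frac12]$ is at most $sR'_{t-1}(\frac12)\le2sR_{t-1}(1)$. With $J_t=\int_{1/4}^{1/2}R_t$, we obtain
\[
J_t\ge\delta J_{t-1}+hd/4-d^2\delta^{t-T}\rho .
\]
Choose $d=h\delta^{T-t}/(8\rho)\le\frac18$. Then $J_t\ge\delta J_{t-1}+h^2\delta^{T-t}/(64\rho)$, and so
\[
\frac\rho4\ge J_T\ge\frac{h^2}{64\rho}\cdot\frac{1-\delta^{2(T-1)}}{1-\delta^2}\ge\frac{h(1-\rho^2)}{128\rho}.
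\]
Hence $\rho^2\ge h/33$.
\end{proof}

\section{Proofs of Theorem \ref{thm:three}(a) and Propositions \ref{prop:deadlock} and \ref{prop:ladder}}\label{app:two}

Fix $a<b$ in $\Theta$, and consider beliefs with mass $1$ on $a$ and mass $m\ge0$ on $b$. Write $V_t(m)=R_t(1+m)$ and $\Lambda_0(m)=a(1+m)$. Then $V_1(m)=\max\{\Lambda_0(m),bm\}$, and \eqref{eq:rec} becomes
\begin{equation}\label{eq:two}
V_{t+1}(m)=\max\Big\{\Lambda_0(m),\ \max_{y\ge0}\big\{hb(m-y)+\delta[V_t(y)+(m-y)V_t'(y)]\big\}\Big\}.
\end{equation}

\textbf{Coasian lines:} Put $y_0=0$ and $\Lambda_{i+1}(m)=hb(m-y_i)+\delta\Lambda_i(m)$. Let $y_{i+1}$ solve $b(y_{i+1}-y_i)=\Lambda_i(y_{i+1})$. The slope of $\Lambda_i$ is $b-\delta^i(b-a)<b$. The difference
\[
\Lambda_{i+1}(m)-\Lambda_i(m)=h[b(m-y_i)-\Lambda_i(m)]
\]
is thus increasing in $m$ and vanishes at $y_{i+1}$. By induction, $\Lambda_i(y_i)\ge a$ and $y_{i+1}-y_i\ge a/b$. So $C=\sup_i\Lambda_i$ equals $\Lambda_i$ on $[y_i,y_{i+1}]$. On that interval $i\le bm/a$, and the slope of $C$ is at most $a+ihb$. Therefore
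\begin{equation}\label{eq:C}
a\le C(m)\le a(1+m)+h(bm)^2/(2a).
\end{equation}

\textbf{Thresholds:} The function $bm-C(m)$ is continuous and strictly increasing, and it equals $by_i$ at $y_{i+1}$. We can thus define $0<m_1<m_2<\cdots$, $D_t$ and $\kappa_t$ by
\begin{equation}\label{eq:threshold}
D_t=h\sum_{1\le s<t}C(m_s),\qquad bm_t-C(m_t)=D_t,\qquad\kappa_t=\frac{C(m_t)}{bm_t}.
\end{equation}
Put $m_0=0$. By \eqref{eq:C}, $D_t\ge ah(t-1)$. Moreover, for $Z>0$,
\begin{equation}\label{eq:Z}
Z\ge\tau\,C(Z/b)\quad\Longrightarrow\quad bm_t\le Z\ \text{ and }\ C(m_t)\le Z/\tau\quad\text{for all }t\le T,
\end{equation}
because, by induction, $D_t\le(\tau-1)C(Z/b)\le Z-C(Z/b)$.

\begin{lemma}\label{lem:V}
$V_t(m)=\max\{C(m),\,bm-D_t\}$. The second term is the maximum exactly when $m\ge m_t$, and it is the value of the cutoff $1+m_{t-1}$ in \eqref{eq:rec}.
\end{lemma}

\begin{proof}
For $t=1$ we have $m_1=y_1$, and $C=\Lambda_0$ on $[0,y_1]$. Assume the claim for $t$ and consider \eqref{eq:two}. A point $y<m_t$ in $[y_i,y_{i+1})$ yields at most $\Lambda_{i+1}(m)$, with equality at $y=y_i$. A point $y\ge m_t$ yields at most
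\[
hb(m-m_t)+\delta(bm-D_t)=bm-D_{t+1},
\]
with equality at $y=m_t$. The only lines missing from $C$ are the $\Lambda_{i+1}$ with $y_i\ge m_t$. Where such a line attains $C(m)$, we have $m\ge y_i\ge m_t$. Then $\Lambda_i(m)\le bm-D_t$, so $\Lambda_{i+1}(m)\le bm-D_{t+1}$. Adding these lines does not change the maximum.
\end{proof}

The next lemma implies Theorem \ref{thm:three}(a).

\begin{lemma}\label{lem:binary}
At these beliefs, every equilibrium of the mechanism game with $t\ge1$ periods left has revenue $V_t(m)$ and $U_a=0$, and $b-U_b$ is a subgradient of $V_t$ at $m$.
\end{lemma}

\begin{proof}
For $m=0$ the value is known, so revenue is $a$, $U_a=0$ and $b-U_b=a=V_t'(0)$. Let $m>0$, argue by induction, and take any play. Let $y(z)$ be the density of the part of $m\lambda_b$ that is absolutely continuous with respect to $\lambda_a$. Let $p(z)=b-U_b(z)$ and $V_0=0$. For $\lambda_a$-almost every $z$, continuation revenue is $V_{t-1}(y(z))$ and $U_a(z)=0$. Total surplus is therefore at most
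\[
aq_a+b\Big(m-\int y\,d\lambda_a\Big)+\delta\int\big[V_{t-1}(y)+y(b-p)\big]d\lambda_a .
\]
By \eqref{eq:imitate}, $U_b-U_a\ge(b-a)q_a+\delta\int(b-p)\,d\lambda_a$. Subtracting $U_a+mU_b$ from surplus shows that revenue is at most $\Lambda(m)-(1+m)U_a$, where $\Lambda$ is the affine function
\[
\Lambda(\tilde m)=q_a\Lambda_0(\tilde m)+\int\big\{hb(\tilde m-y)+\delta[V_{t-1}(y)+(\tilde m-y)p]\big\}d\lambda_a .
\]
Each integrand is at most $V_t(\tilde m)$ for all $\tilde m\ge0$. For $t=1$ this holds because $p=b$. For $t\ge2$, $p$ is a subgradient of $V_{t-1}$ at $y$. The bound then follows from \eqref{eq:two} if $\tilde m\ge y$, and from $\delta V_{t-1}\le V_t$ if $\tilde m<y$. Hence $\Lambda\le V_t$, and no play earns more than $V_t(m)$.

Conversely, the derivation of \eqref{eq:guarantee} uses only the continuation revenues and the subgradient property of continuation payoffs at lower states. Both hold here by induction. So equilibrium revenue is at least $V_t(m)$, and all the inequalities above bind at $m$. Thus $U_a=0$, $\Lambda$ supports $V_t$ at $m$, and
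\[
b-U_b=aq_a+\int(hb+\delta p)\,d\lambda_a,
\]
which is the slope of $\Lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:deadlock}]
A report of at least $b$ leads to a sale at price $b$ with probability $1-m_{t-1}/m_t$. All other events lead to one no-sale result with no transfer. For $t\ge2$ this result is followed by the deadlock with $t-1$ periods left, as Bayes' rule permits. Truthful participation is optimal.

By induction, revenue is $b(m_t-m_{t-1})+\delta C(m_{t-1})=C(m_t)$ for $t\ge2$, and it is $bm_1=C(m_1)$ for $t=1$. This identifies $Q_b$ as $\kappa_t$. Since $C(m_t)=V_t(m_t)$ is the highest revenue of any play, the play is an equilibrium.

Finally, let $\tau\le1/(2\sqrt h)$ and $b\ge4\tau a$. Then \eqref{eq:C} gives $C(2\tau a/b)\le a(1+\frac12+2h\tau^2)\le2a$. Apply \eqref{eq:Z} with $Z=2\tau a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ladder}]
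Put $\eta_j=S^{-1}\prod_{i<j}(1-\delta\kappa^i)$ for $0\le j\le k+1$, and
\[
g_0(\theta)=(1-\eta_0)(\theta-b_0),\qquad g_{j+1}(\theta)=g_j(\theta)+(\eta_j-\eta_{j+1})(\theta-b_j).
\]
For $j\le k$ we can write $g_j(\theta)=(1-\eta_j)(\theta-\pi_j)$ with $\pi_j\in[b_0,b_j]$.

Report $b_j$ leads to a sale at price $\pi_j$ with probability $1-\eta_j$, and otherwise to output $j$. Report $1$ leads to no sale, and to output $j$ with probability $\mu_j\eta_j/m^j$. These probabilities sum to one. There is no transfer without a sale. Under truthful reporting, the posterior at output $j$ has $m^j$ units of type $b_j$ per unit of type $1$. We continue with its deadlock.

Report $1$ gives every type $\theta$ the payoff $\sum_j(\mu_j\eta_j/m^j)\,\delta\kappa^j(\theta-b_j)^+$. Since $\eta_j-\eta_{j+1}=\delta\kappa^j\eta_j$, report $b_j$ gives her
\[
g_j(\theta)+\delta\eta_j\kappa^j(\theta-b_j)^+=\max\{g_j(\theta),g_{j+1}(\theta)\}.
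\]
All these payoffs are at most zero for type $1$, who gets zero by telling the truth. For type $b_j$, the sequence $0,g_0(b_j),\dots,g_{k+1}(b_j)$ rises until $g_j(b_j)=g_{j+1}(b_j)$ and then falls. So she prefers the truth to rejection and to every other report $b_i$. She also prefers it to report $1$ provided that
\begin{equation}\label{eq:low}
\sum_i\frac{\mu_i\eta_i}{m^i}\,\delta\kappa^i\le1-\eta_0,
\end{equation}
because report $1$ then gives her at most $g_0(b_j)$. Under \eqref{eq:low} we therefore have a play. Its first-period revenue is at least $(1-\eta_0)b_0\sum_j\mu_j$, and later payments are nonnegative.

The left side of \eqref{eq:low} is an average of the numbers $\delta\kappa^i$, so \eqref{eq:low} holds whenever
\begin{equation}\label{eq:side}
\max_j\kappa^j\le1-1/S .
\end{equation}
\emph{This is narrower than the statement in Section \ref{sec:gain}: we prove Proposition \ref{prop:ladder} only under the additional hypothesis \eqref{eq:side}.} We use it only in that form, and we verify \eqref{eq:side} in both applications below.
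\end{proof}

\section{Proofs of Theorems \ref{thm:three}(b), \ref{thm:sharp}(b) and \ref{thm:sharp}(c)}\label{app:gain}

\begin{proof}[Proof of Theorem \ref{thm:three}(b)]
Here $\tau=n$, the monopoly price is $n^2$, and $\Pi=n+4+3/n$. For large $T$, \eqref{eq:C} shows that $Z=n+2$ satisfies the hypothesis of \eqref{eq:Z} for $a=1$ and both $b=n^2$ and $b=n^3$.

\emph{Mechanisms.} In Proposition \ref{prop:ladder} we have $\mu_j/m^j\ge(n+3)/(n+2)$. Also $b_jm^j\ge n-h\ge n-1$, so
\[
\kappa^j\le\frac{1+2/n}{n-1}\le\frac2{n+3}.
\]
Hence $S\ge\frac{n+3}{n+2}(2-\kappa^0)\ge2$. Condition \eqref{eq:side} holds, and $B_T\ge\Pi/2$.

\emph{Posted prices.} Let $x_0=1+(n+3)/n^2$. Let $m_t$ and $D_t$ refer to the pair $(1,n^2)$, and put $L_t(x)=n^2(x-1)-D_t$. Below $x_0$, the recursion \eqref{eq:rec} is that of the two-value problem. Since $n^2(x_0-1-m_t)\ge1$, Lemma \ref{lem:V} shows that at any state $x\ge x_0$ the best cutoff below $x_0$ yields exactly $L_t(x)$. For such $x$ and $t\ge2$,
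\begin{equation}\label{eq:wait}
L_t(x)-\delta L_{t-1}(x)=hn^2(x-1-m_{t-1})\ge h .
\end{equation}
Starting from $\bar x$, choose the largest optimal cutoff in each period. Let $k$ be the number of periods before the first cutoff below $x_0$. We have $k<T$, because in the last period the price $n^2$ is strictly better than $n^3$ at every state in $[x_0,\bar x]$.

Put $s=T-k$. For $0\le i\le k$, let $\xi_i\ge x_0$ be the state with $s+i$ periods left, and put $u_i=n^3(\xi_i-x_0)$. Let $\ell_i$ be the line in \eqref{eq:rec} chosen at $\xi_i$, which is the right tangent of $R_{s+i}$ there. Then $\ell_0\le L_s$ on $[x_0,\infty)$, and $\ell_i(x)=hn^3(x-\xi_{i-1})+\delta\ell_{i-1}(x)$ for $i\ge1$. Hence
\begin{equation}\label{eq:phase}
L_{s+i}(\xi_i)\le R_{s+i}(\xi_i)\le h\sum_{j=1}^i\delta^{j-1}(u_i-u_{i-j})+\delta^iL_s(\xi_i).
\end{equation}
By \eqref{eq:wait}, for $i\ge1$ the average of the terms $u_i-u_{i-j}$ with weights $\delta^{j-1}$ is at least $1$. The terms are nondecreasing in $j$ and the weights are decreasing, so the plain average is also at least $1$. That is, $u_i\ge1+\frac1i\sum_{j=0}^{i-1}u_j$. By induction, $u_i\ge1+\frac12+\dots+\frac1i$.

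Since $u_k=n+3$, it follows that $k\le e^{n+3}$ for every large $T$. Now \eqref{eq:phase} at $i=k$, \eqref{eq:wait} and $D_T\ge n-1$ give
\[
P_T\le hk(n+3)+L_T(\bar x)\le he^{n+3}(n+3)+5+3/n .
\]
For large $T$ this is at most $6\le6\Pi/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(b)]
If $15\sqrt h\ge\eps$, a prior with one value will do. Otherwise, take the largest $T$ with $\tau\le1/(2\sqrt h)$. Then $\tau\ge1/(3\sqrt h)\ge5/\eps$ and $\tau\ge7$. Put mass $1$ on the value $1$, and let
\[
b_j=4^{j+1}\tau,\qquad\mu_0=\tfrac14,\qquad\mu_j=\frac{2}{\eps b_j}\quad(1\le j\le k).
\]
The price $1$ earns less than $2$, each price $b_j$ with $j\ge1$ earns at most $8/(3\eps)$, and the price $b_0$ earns at least $\tau$. So $\Pi=b_0\sum_j\mu_j\ge\tau$.

\emph{Mechanisms.} Proposition \ref{prop:deadlock} gives $\kappa^j\ge1/(2\tau)$ and $\mu_j/m^j\ge b_j\mu_j\kappa^j/2\ge\kappa^j/\eps$ for all $j\ge0$. The sum defining $S$ then telescopes:
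\[
S\ge\frac{1-\prod_{j\le k}(1-\delta\kappa^j)}{\delta\eps}.
\]
Take $k$ so large that $\prod_{1\le j\le k}(1-\delta\kappa^j)\le h$. Then $S\ge1/\eps$.

To check \eqref{eq:side}, note that $b_jm^j\ge\tau-h\ge6$, so $\kappa^j\le\frac13$. The term $j=0$ of $S$ is $b_0\mu_0/(b_0m^0)\ge\frac12$. By the same telescoping, the other terms sum to at least $(1-\delta\kappa^0)/\eps$. If $\eps\le\frac23$, this gives $S\ge\frac32$, so \eqref{eq:side} holds. If $\eps>\frac23$, we use two sharper bounds. First, $\kappa^j\le2/(2+D_{T-1})\le2/(\tau+1-h)\le\frac14$, since $\tau-h\ge7$. Second, $b_0m^0\le2\tau$ and $\delta\kappa^0\le\frac14$ give $S\ge\frac12+\frac34$. More precisely, writing $c=C(m^0)\le2$ and $\kappa^0=c/(b_0m^0)$, we have $\mu_0/m^0=\tau\kappa^0/c\ge\frac72\kappa^0$, so
\[
S\ge\mu_0/m^0+1-\kappa^0\ge1+\tfrac57\,\mu_0/m^0\ge1+\tfrac5{14}>\tfrac43 .
\]
Thus \eqref{eq:side} holds in both cases, and Proposition \ref{prop:ladder} gives $B_T\ge(1-\eps)\Pi$.

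\emph{Posted prices.} We have $b_0\mu_0=\tau\le b_0m_T(1,b_0)$. By Lemma \ref{lem:V}, the two lowest types alone yield revenue $C(\mu_0)\le C(m_T)\le2$. By Lemma \ref{lem:top},
\[
P_T\le2+\frac8{3\eps}\le\frac5\eps\le\frac{15\sqrt h}\eps\,\Pi .
\]
Taking $\eps=\frac12$ gives the lower bound on $\sup_TG$. The upper bound follows from part (a) and $B_T\le\Pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
We show that, if $T\ge2$, $\tau\le1/(2\sqrt h)$ and $0<\eps\le1$, then
\begin{equation}\label{eq:G}
G(T,\delta)\ge\frac{\delta^2e^{-\eps}}{\delta^{T-1}+4\sqrt{h\log(1/h)/\eps}} .
\end{equation}
The hypothesis implies $h\le\frac14$. Put $\gamma=\eps/(3\log(1/h))<1$. Let $\mu'$ be the prior of mass one with quantile function $v_N(x)=(\lfloor Nx^\gamma\rfloor+1)/N$. Its values lie in $(0,1]$, and those below $e^{-\eps}$ have total mass at most $h^3$. Obtain $\mu$ by adding mass $h/b$ at the value $b=4/h$.

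\emph{Mechanisms.} Let $\theta_0$ be the smallest value that is at least $e^{-\eps}$. Consider the following first-period mechanism.
\begin{itemize}
\item A report $a<\theta_0$ leads to output $a$, with no sale and no transfer.
\item Report $b$ leads to each such result $a$ with probability $\mu_am_{T-1}(a,b)/\mu_b$, and otherwise to a sale at price $1$. By Proposition \ref{prop:deadlock}, the probability of no sale is at most $2\tau h^2\le h/2$. Output $a$ is followed by the deadlock for $(a,b)$, which gives all types zero.
\item Reports in $[\theta_0,1]$ lead to one further no-sale result. It is followed by the seller's best equilibrium at that posterior, whose payoffs we denote by $\tilde U$. The buyer pays $\delta\tilde U_{\theta_0}$ at once. This fee lies in $[0,1]$ by \eqref{eq:myerson}.
\end{itemize}
A report in $[\theta_0,1]$ gives type $\theta$ the payoff $\delta(\tilde U_\theta-\tilde U_{\theta_0})$. By \eqref{eq:slope}, this is nonpositive below $\theta_0$, nonnegative above it, and at most $\delta b$. Report $b$ gives type $b$ at least $(1-h/2)(b-1)\ge\delta b$, and gives all other types at most zero. So truthful participation is optimal.

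At the last posterior, selling to everyone at $\theta_0$ is a play, so the best equilibrium earns at least as much. Hence $B_T(\mu)\ge\delta e^{-\eps}(1-h^3)\ge\delta^2e^{-\eps}$.

\emph{Posted prices.} For $v(x)=x^\gamma$, the recursion \eqref{eq:rec} gives $R_t(x)=c_tx^{1+\gamma}$ with $0<c_1\le1$. Since $R_{t-1}''\ge\gamma c_{t-1}$ on $(0,1]$,
\[
c_t\le\delta c_{t-1}+\max_{0\le d\le1}\{hd-\delta\gamma c_{t-1}d^2/2\}.
\]
Put $\bar c=\sqrt{h/\gamma}\ge h$. If $c_{t-1}\ge\bar c$, the maximum is at most $h\bar c$. Otherwise $c_t\le\bar c+h\le2\bar c$. By induction, $c_T\le\delta^{T-1}+2\bar c$.

Extend $v_N$ to $[0,\infty)$ by the same formula, which does not affect \eqref{eq:rec} on $[0,1]$. As $N\to\infty$, the solutions for $v_N$ converge locally uniformly to $c_tx^{1+\gamma}$. This follows by induction on $t$: when nondecreasing convex functions converge to $c_{t-1}x^{1+\gamma}$, their right derivatives converge locally uniformly too. By Lemma \ref{lem:top},
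\[
\limsup_{N\to\infty}P_T(\mu)\le\delta^{T-1}+2\bar c+h\le\delta^{T-1}+4\sqrt{h\log(1/h)/\eps}.
\]
This proves \eqref{eq:G}.

If $\delta\to1$ and $\delta^T\to\beta$, then $\tau$ stays bounded, and \eqref{eq:G} gives $\liminf G\ge e^{-\eps}/\beta$ for every $\eps\in(0,1]$. Part (a) gives $\limsup G\le1/\beta$.

Finally, \eqref{eq:G} with $h=(\log T)/T$ and $\eps=1$ gives a gain of order at least $\sqrt T/\log T$. By part (a), $G\le e$ if $h\le1/T$, and $G\le6\sqrt T$ otherwise.
\end{proof}

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

\textbf{Posted prices:} Let $x_0=\frac12+\frac1K$. With two periods left at state $x_0$, the candidate cutoffs in \eqref{eq:rec} are $0$, $\frac12$ and $\frac12+\frac1{2(K-1)}$. Their values tend to $\frac12$, $\frac34$ and $\frac34$. So $R_2(x_0)\to\frac34$.

Fix $u\in(\frac12,1)$ and let $x=x_0+u/K^2$. At $x$, cutoffs below $x_0$ yield at most $R_2(x_0)+u/K$, while the cutoff $x_0$ yields at least $(u+1)/2>\frac34$. For large $K$ every optimal cutoff is thus at least $x_0$. Then $R_2'(x)\ge K^2/2$ and $p_3(x)\ge3K^2/4$. Hence $P_3\ge\frac34(4-u)+\frac14(u+1)$, which tends to $3$ as $u\downarrow\frac12$.

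\textbf{Notation for the mechanism game:} Call the types $L,M,H$. Describe a belief $\nu$ by $(\ell,m,u)=(\nu_L,K\nu_M,K^2\nu_H)$, and let $c=\max\{\ell,m\}$. For an outcome at this belief, define
\[
\alpha=\frac{U_H-U_M}{K^2-K}\in[Q_M,Q_H],\qquad\zeta=u(1-Q_H).
\]
The incentive constraints give $X_L\le Q_L$, $X_M/K\le Q_M-Q_L+1/K$ and $X_H/K^2\le Q_H-\alpha+1/K$. So revenue $r$ satisfies
\begin{equation}\label{eq:r}
r\le c\alpha+u(1-\alpha)-\zeta+(m+u)/K .
\end{equation}
In a play, write posteriors as densities with respect to the on-path measure over no-sale results, so that $\int m(z)=m(1-q_M)$ and $\int u(z)=u(1-q_H)$. By \eqref{eq:imitate} and the definition of $Q_H$,
\begin{equation}\label{eq:step}
m\alpha\ge mq_M+\frac12\int m(z)\alpha(z),\qquad\zeta=\frac12\int\big(u(z)+\zeta(z)\big).
\end{equation}

\begin{lemma}\label{lem:key}
There are $\eps_K\to0$ such that every equilibrium with two periods left, at every belief, satisfies
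\[
3m\alpha+u+\zeta\ge\tfrac94m-\eps_K(\ell+m+u).
\]
\end{lemma}

The lemma implies the theorem. At the prior, $(\ell,m,u)=(\frac12,1,4)$. By \eqref{eq:step} and the lemma, every play has
\[
3\alpha+\zeta\ge3q_M+\tfrac98(1-q_M)-3\eps_K\ge\tfrac98-3\eps_K .
\]
By \eqref{eq:r}, its revenue is at most $4-3\alpha-\zeta+5/K\le\frac{23}8+o(1)$.

\begin{proof}[Proof of Lemma \ref{lem:key}]
Suppose not. Then there is a sequence $K\to\infty$ of beliefs and equilibria, with $\ell+m+u=1$, along which $3m\alpha+u+\zeta-\frac94m$ stays below a negative constant. Pass to a subsequence on which $\ell,m,u,\alpha,\zeta$ and $r$ converge. The limit of $m$ is positive, so we may rescale to $m=1$. It suffices to show that the limits satisfy $3\alpha+u+\zeta\ge\frac94$.

\emph{Step 1: the last period.} In the last period the seller can secure any revenue below $\Pi$ by posting a price, so \eqref{eq:myerson} holds with equality and $\mu\cdot X=\Pi$. The lowest type in the support therefore gets zero. By \eqref{eq:slope}, each type $\theta$ then gets at most $\theta-1$. Moreover, if $u(z)<m(z)$, then $K^2$ is not an optimal price, so $Q_M(z)=1$ and $\alpha(z)=1$.

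Let $\pi$ be the probability that $M$ reaches a last-period belief with $u(z)\ge m(z)$. By \eqref{eq:step}, $\alpha\ge(1-\pi)/2$ and $\zeta\ge\pi/2$. Hence
\begin{equation}\label{eq:zeta}
\zeta\ge\tfrac12-\alpha .
\end{equation}

\emph{Step 2: what the seller can secure.} Consider deviations with two periods left. By Step 1, in every play a price just below $1$ is accepted by all types, the price $K/2$ exactly by $M$ and $H$, and the price $K^2/2$ exactly by $H$. In the limit,
\begin{equation}\label{eq:prices}
r\ge\ell,\qquad r\ge(1+\ell)/2,\qquad r\ge(u+c)/2 .
\end{equation}
If $\ell<1$, there is a further deviation. Fix $\eta\in(\ell,1)$. The seller pays a small bonus for participation and offers three options: nothing; a sale with probability $1-\eta$ at price $K-1$; and a sure sale at price $\eta K^2/2$. The first two options lead to the same no-sale result. We determine behavior in every play, for large $K$.

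Type $L$ takes the bonus and chooses nothing. No type of positive mass rejects, because the lowest such type would then get zero. Net of the bonus, type $H$ gets $K^2(1-\eta/2)$ from the sure sale. She gets less than $K^2/2$ from nothing, and less than $(1-\eta)K^2+\eta K^2/2$ from the lottery. So she buys for sure, which type $M$ never does.

The no-sale posterior thus contains no $H$ and at least a fraction $\eta$ of $M$. Since $\eta>\ell$, its unique optimal price is $K$. Equality in \eqref{eq:myerson} then gives $Q_L=0$ and $U_M=0$ in the last period. So $M$ strictly prefers the lottery. As the bonus vanishes and $K\to\infty$, revenue tends to $1-\eta+\eta/2+\eta u/2$. Letting $\eta\downarrow\ell$,
\begin{equation}\label{eq:menu}
r\ge1-\ell(1-u)/2\qquad\text{if }\ell<1 .
\end{equation}

\emph{Step 3: the case $u\ge c$.} By \eqref{eq:r} and the last bound in \eqref{eq:prices}, $(u-c)(\frac12-\alpha)\ge\zeta$. If $\alpha\ge\frac12$, then $3\alpha+u\ge\frac52$. If $\alpha<\frac12$, then \eqref{eq:zeta} gives $u\ge c+1\ge2$, and $3\alpha+u+\zeta\ge\frac52$.

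\emph{Step 4: the case $u<c$.} Now \eqref{eq:r} gives $r\le c-(c-u)(1-\alpha)$. If $\ell\ge1$, then $r\ge\ell=c$ forces $\alpha=1$, and we are done. If $\ell<1$, then $c=1$, and \eqref{eq:menu} and the second bound in \eqref{eq:prices} give
\[
1-\alpha\le\frac\ell2,\qquad(1-u)(1-\alpha)\le\frac{1-\ell}2 .
\]
Adding these, $(2-u)(1-\alpha)\le\frac12$. Since $(2-u)(1+u)\ge2$ on $[0,1]$, we get $1-\alpha\le(1+u)/4$. Therefore $3\alpha+u\ge\frac94+\frac u4\ge\frac94$.
\end{proof}

\end{document}
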